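# Spline least squares for varying-coefficient additive models with drifting covariates and a sharp knot condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varying-coefficient additive model can be fitted by non-convex spline least squares. The known $L^2$ rate for this estimator requires a design density bounded below on the whole cube, boundedly many measurements per subject, sub-Gaussian errors, and a bound on the *product* of the numbers of knots. All four requirements are relaxed, provided that the spline space of the intercept contains those of the other coefficient functions. The design need only cover a chain of overlapping boxes on which the components are non-degenerate, and the numbers of measurements may grow polynomially in a balanced way. For sub-Gaussian errors it is enough that the *sum* of the numbers of knots be at most a small multiple of $n/\log n$; polynomial moments suffice with fewer knots. Under these conditions the minimizer exists and is unique with probability tending to one, and attains univariate $L^2$ and uniform rates on the whole cube. If the boxes are known, it can be computed by a geometrically convergent algorithm. For sparse data the order $n/\log n$ cannot be increased, and without the nesting condition the estimator can be inconsistent.

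**Keywords:** Additive model; B-splines; Functional data analysis; Non-convex least squares; Uniform convergence; Varying-coefficient model

## 1. Introduction

Longitudinal studies often ask how the effect of a covariate on a response changes with time. The varying-coefficient additive model (VCAM) of Zhang and Wang (2015) addresses this question through the regression function

$$m(t,\mathbf z)=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\phi_k(z_k),\qquad (t,\mathbf z)\in[0,1]^{d+1},\tag{1}$$

normalized by

$$\int_0^1\beta_k=1,\qquad \int_0^1\phi_k=0\qquad(k=1,\dots,d).\tag{2}$$

Linear $\phi_k$ give the varying-coefficient model, and constant $\beta_1,\dots,\beta_d$ give the additive model.

Zhang, Zhong and Wang (2020), hereafter ZZW, fit (1) by least squares, using splines with about $K_C$ knots for each $\beta_k$ and $K_A$ knots for each $\phi_k$. For $n$ subjects, their Theorem 2 states that

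$$\|\hat m-m\|_{L^2}=O_p\left[\{(K_A+K_C)/n\}^{1/2}+\rho\right],$$

where $\rho$ is the uniform approximation error of the splines. They assume boundedly many measurements per subject, sub-Gaussian errors, a design density bounded below and above on $[0,1]^{d+1}$, and $K_AK_C\log(K_AK_C)/n\to0$.

The rate is that of a univariate smoother, but the last two assumptions are those of a bivariate one. The density condition excludes covariates whose range moves with time. The knot condition, with $K_A\asymp K_C$, permits the optimal rate only for smoothness above $1/2$.

In this article we keep the estimator and weaken these assumptions. We take the spline space for $\beta_0$ to contain those for $\beta_1,\dots,\beta_d$, as happens with common knots and orders. The design may be confined to a chain of overlapping boxes on which the components are non-degenerate, for instance a thin tube around a trend. For sub-Gaussian errors the knot condition becomes

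$$(K_A+K_C)\log n\le\kappa n\quad\text{for all large }n,\tag{3}$$

with a small constant $\kappa>0$. Growing, balanced numbers of measurements are allowed, as are heavy tails if fewer knots are used. We prove existence, uniqueness, the $L^2$ rate and a uniform rate, and give a convergent algorithm for known boxes. The setting of ZZW, with its arbitrary knots, is also covered, except when some $\phi_k\equiv0$ and $\beta_k$ is not identified.

The closest work on the VCAM is by Hu, Huang and You (2020, 2021), whose multi-step estimators start from a tensor-product spline fit. They treat sparse and dense data and obtain limit distributions. The 2020 article also gives uniform rates for a local linear estimator, under a restriction on $K_AK_C$. A tensor-product fit is not determined when the design omits a region of the $(t,z_k)$ plane. For linear spline regression, rates under conditions like (3) are due to Huang (2003), Belloni et al. (2015) and Chen and Christensen (2015).

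The main difficulty is that the model is neither linear nor bounded. When $K_AK_C\gg n$, a product of two splines can be huge on a rectangle that contains no data. The same problem arises in matrix completion, where it has been handled by regularization (Keshavan et al., 2010) or by following gradient descent from a good start (Ma et al., 2020). We borrow from that literature a mixing inequality for random sampling and the leave-one-out idea (see also Zhong and Boumal, 2018). Linking overlapping blocks is also a known device there (Bishop and Yu, 2014). To reach the unpenalized global minimizer we add a clipping argument that compares a local minimizer with every competitor, however large.

Section 2 defines the estimator, Section 3 states its properties, Section 4 treats computation, and Section 5 concludes. Assumptions and proofs are in the appendix.

## 2. Methodology

Subject $i$ is measured $n_i\ge1$ times, and

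$$Y_{ij}=m(\mathbf X_{ij})+\epsilon_{ij},\qquad \mathbf X_{ij}=(X_{ij0},\dots,X_{ijd})=(T_{ij},\mathbf Z_i(T_{ij})).$$

The error $\epsilon_{ij}$ combines the subject's random trajectory and measurement noise. The dimension $d$ is fixed, the $n_i$ are non-random, and $N=\sum_in_i$. Subjects are independent, and every $(\mathbf X_{ij},\epsilon_{ij})$ has the same law as a fixed pair $(\mathbf X,\epsilon)$. Measurements on one subject may be dependent.

Let $\mathcal B_0,\dots,\mathcal B_d$ and $\mathcal N_1,\dots,\mathcal N_d$ be spline spaces on $[0,1]$. Let $\mathcal S$ be the space of tuples $\theta=(\alpha_0,\dots,\alpha_d,\gamma_1,\dots,\gamma_d)$ with $\alpha_k\in\mathcal B_k$ and $\gamma_k\in\mathcal N_k$. Let $\Theta\subset\mathcal S$ consist of the tuples satisfying (2). With $m_\theta=\alpha_0+\sum_k\alpha_k\gamma_k$, the estimator of ZZW minimizes

$$L(\theta)=\frac1N\sum_{i=1}^n\sum_{j=1}^{n_i}\{Y_{ij}-m_\theta(\mathbf X_{ij})\}^2\quad\text{over }\theta\in\Theta.\tag{4}$$

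We write $\hat\theta=(\hat\beta_0,\dots,\hat\beta_d,\hat\phi_1,\dots,\hat\phi_d)$ for the minimizer, $\hat m=m_{\hat\theta}$, and $\theta^0$ for the tuple of true functions.

## 3. Theoretical properties

Let $\|\cdot\|$ be the Lebesgue $L^2$ norm and $\|\cdot\|_\infty$ the sup-norm. For a tuple, $\|\theta\|^2$ is the sum of the squared norms of its components and $\|\theta\|_\infty$ is their largest sup-norm. Put

$$K=K_A+K_C,\qquad \rho=\inf_{\theta\in\mathcal S}\|\theta-\theta^0\|_\infty,\qquad \bar\rho=\inf_{\theta\in\mathcal S}\|\theta-\theta^0\|\le(2d+1)^{1/2}\rho .$$

We first show that (4) defines an estimator.

**Theorem 1** (*Existence and uniqueness*)**.** *Under Assumptions 1–5 in the appendix there is $\kappa>0$, depending only on $\theta^0$ and the boxes and constants in those assumptions, with the following property. If (3) holds, then (4) has exactly one minimizer with probability tending to one.*

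We next give the rates of convergence.

**Theorem 2** (*$L^2$ and uniform convergence*)**.** *Under the conditions of Theorem 1,*

$$\|\hat m-m\|+\|\hat\theta-\theta^0\|=O_p\left\{\left(\frac{K_A+K_C}{n}\right)^{1/2}+\bar\rho\right\},$$

$$\|\hat m-m\|_\infty+\|\hat\theta-\theta^0\|_\infty=O_p\left[\left\{\frac{(K_A+K_C)\log n}{n}\right\}^{1/2}+\rho\right].$$

The norms of $\hat m-m$ are taken over the whole cube, including any part outside the support of the design. The $L^2$ bound involves only the $L^2$ approximation error.

**Corollary 1** (*Optimal rates*)**.** *Suppose that Assumptions 1, 3 and 5(a) hold and the $n_i$ are bounded. Let all true functions be Hölder smooth of order $s>0$, and all spline orders be at least $s$. Let the errors satisfy Assumption 4(a), or the moment bound in 4(b) with $q>2+1/s$.*

*(a) If $K_A\asymp K_C\asymp n^{1/(2s+1)}$, then $\hat m$ and all $\hat\beta_k,\hat\phi_k$ have $L^2$ error $O_p(n^{-s/(2s+1)})$.*

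*(b) If $K_A\asymp K_C\asymp(n/\log n)^{1/(2s+1)}$, their uniform error is $O_p\{(\log n/n)^{s/(2s+1)}\}$.*

This follows from Theorem 2, since $\rho=O(K^{-s})$ and the growth conditions on $K$ hold for both choices. The two rates are the univariate optimal rates of Stone (1982), here for every $s>0$.

The last two results show that (3) and the nesting condition cannot be removed.

**Proposition 1** (*Too many knots*)**.** *Under Assumptions 1 and 3 with bounded $n_i$, there is $\kappa'<\infty$ with the following property. If $K\log n\ge\kappa'n$, then with probability tending to one the set of $m_\theta$ minimizing (4) is empty or unbounded in $L^2$.*

**Proposition 2** (*Non-nested spaces*)**.** *There are $\eta_0>0$ and a noiseless example with $d=1$, $n_i=1$, uniform design and $K_A\asymp K_C\asymp n^{2/3}$ in which Assumptions 1–4 hold but, with probability tending to one, no minimizer of (4) satisfies $\|m_\theta-m\|\le\eta_0$.*

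In this example a spike in $\gamma_1$ circumvents the constraint $\int\gamma_1=0$ and lets the fit use the finer knots of $\mathcal B_1$ for the intercept.

## 4. Computational issues

### 4.1. Algorithm

Given the initial value $\theta^{[0]}$ of Section 4.2, let $\mathbb C$ be the set of $\theta\in\Theta$ whose B-spline coefficients all lie within 1 of those of $\theta^{[0]}$. Iterate

$$\theta^{[\nu+1]}=\Pi_{\mathbb C}\{\theta^{[\nu]}-\mu\nabla L(\theta^{[\nu]})\}.\tag{5}$$

The gradient and the projection $\Pi_{\mathbb C}$ are taken in the affine space $\Theta$ with the norm $\|\cdot\|$. Each step is a convex quadratic program in $O(K)$ variables.

**Theorem 3** (*Convergence of the algorithm*)**.** *Suppose that the conditions of Theorem 1 hold, with $\kappa$ reduced if necessary, and that the boxes in Assumption 1 are known. There are $c,\mu_0>0$ such that, for each fixed $0<\mu\le\mu_0$, with probability tending to one,*

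$$\|\theta^{[\nu]}-\hat\theta\|^2\le(1-c\mu)^\nu\|\theta^{[0]}-\hat\theta\|^2\quad\text{for all }\nu\ge0.$$

Since $\|\theta\|_\infty\le CK^{1/2}\|\theta\|$ on $\mathcal S$, $O(\log n)$ iterations give both rates of Theorem 2.

### 4.2. Initialization

Let $\Omega_r=J_{r0}\times\dots\times J_{rd}$, $r=1,\dots,\bar r$, be the boxes of Assumption 1. All averages and regressions of functions below use Lebesgue measure.

*Step 1.* Cut each side of $\Omega_r$ into $\lceil n^{1/(2d+3)}\rceil$ equal parts, and let $\check m_r$ be the mean response in each sub-box. Average $\check m_r$ over the coordinates other than $(t,z_k)$ and center the result in $z_k$. Call it $h_{rk}(t,z_k)$.

*Step 2.* Let $t_{rk}$ maximize the $L^2$ norm of $h_{rk}(t,\cdot)$, and put $\gamma_{rk}=h_{rk}(t_{rk},\cdot)$. Let $\alpha_{rk}(t)$ be the regression coefficient of $h_{rk}(t,\cdot)$ on $\gamma_{rk}$.

*Step 3.* For $r=2,\dots,\bar r$ in turn, regress $\gamma_{r-1,k}$ on $(1,\gamma_{rk})$ over $J_{r-1,k}\cap J_{rk}$. Apply the fitted affine map to $\gamma_{rk}$ and divide $\alpha_{rk}$ by its slope. Join the pieces into $\check\alpha_k,\check\gamma_k$, using at each point the first box that covers it. Rescale and center them to satisfy (2). Let $\check\alpha_0(t)$ be the average over $\mathbf z$ of $\check m_r-\sum_k\check\alpha_k\check\gamma_k$ in the first box with $t\in J_{r0}$.

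*Step 4.* Give each B-spline, as its coefficient, the value of the corresponding function at the midpoint of its support. Add constants to restore (2). The result is $\theta^{[0]}$.

## 5. Discussion

With nested spline spaces and non-degenerate components, least squares in the VCAM tolerates as many knots as univariate spline regression, up to a constant. It also extrapolates from a narrow design to the whole cube.

Several limitations remain. The constants are not explicit and depend on the boxes. Each coordinate must have a marginal density bounded below. The bounds allow dense sampling but do not improve with it. Theorem 3 concerns iteration (5), not the backfitting algorithm of ZZW. The uniform rate may help in constructing the simultaneous confidence bands that ZZW propose as future work.

## Appendix

### A.1. Assumptions

We write $|S|$ for the Lebesgue measure of a set $S$.

**Assumption 1.** The true functions are continuous and satisfy (2). Each pair of distinct coordinates of $\mathbf X\in[0,1]^{d+1}$ has a density bounded by $M_p$. There are boxes $\Omega_r=J_{r0}\times\dots\times J_{rd}$, $r=1,\dots,\bar r$, with closed sides of positive length and union $\Omega$, such that:

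(a) $\Pr(\mathbf X\in S)\ge m_p|S|$ for all Borel $S\subset\Omega$, where $m_p>0$;

(b) $\bigcup_rJ_{ra}=[0,1]$ for $a=0,\dots,d$;

(c) for $k\ge1$, $\beta_k$ does not vanish identically on any $J_{r0}$, and $\phi_k$ takes at least two values on every $J_{rk}$ and every $J_{rk}\cap J_{r+1,k}$.

**Assumption 2.** For a constant $M$, $\max_in_i\le MN/n$ and $N\le n^M$ for large $n$.

**Assumption 3.** The spline orders are bounded, interior knots are simple, and $K_A,K_C\to\infty$. All knot intervals of the $\mathcal B_k$ have length $\asymp1/K_C$, and those of the $\mathcal N_k$ have length $\asymp1/K_A$.

**Assumption 4.** $E(\epsilon\mid\mathbf X)=0$. With $\mathcal X_i=(\mathbf X_{i1},\dots,\mathbf X_{in_i})$ and a constant $\sigma_\epsilon$, either

(a) $E\{\exp(\epsilon_{ij}^2/\sigma_\epsilon^2)\mid\mathcal X_i\}\le2$, or

(b) $E(|\epsilon_{ij}|^q\mid\mathcal X_i)\le\sigma_\epsilon^q$ for some $q>2$, and $K\log n=O(nN^{-2/q})$.

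**Assumption 5.** Either (a) $\mathcal B_k\subset\mathcal B_0$ for all $k$, or (b) $\bar r=1$ and $K_AK_C\log n/n\to0$.

Suppose that no $\phi_k$ vanishes identically and that, as usual, the random trajectories and noise are independent of the design. Then the assumptions of ZZW imply Assumptions 1–3, 4(a) and 5(b), and (3) for every $\kappa$.

For a drifting design, let $T$ be uniform. Given $T$, let the $Z_k$ be independent and uniform on $[T-w,T+w]\cap[0,1]$, with $1/w$ an integer. The support has volume at most $(2w)^d$. Assumption 1 holds with $\Omega_r=[(r-1)w/2,(r+1)w/2]^{d+1}$, provided that no $\beta_k$ vanishes on an interval and no $\phi_k$ is constant on an interval.

### A.2. Notation and preliminary lemmas

Put $\lambda=(K\log n/n)^{1/2}$ and assume $\lambda\le1$. Constants $c,C>0$ do not depend on $n$, on $\kappa$, or on the parameters $\delta,\eta,R$ below. "With high probability" means with probability tending to one. By continuity, $\rho\to0$. Assumption 1 implies that all marginal densities are bounded below and above.

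Let $P_n$ be the average over the $N$ measurements, $P$ the expectation, and $\|f\|_n^2=P_nf^2$. *Layer* $j$ consists of the $j$th measurements of the subjects with $n_i\ge j$. It contains at most $n$ independent terms, and there are at most $MN/n$ layers. Hence a bound $nx$ for the sum over each layer gives the bound $Mx$ for the average. Also, by independence of subjects,

$$\operatorname{Var}(P_nf)\le N^{-2}\sum_in_i^2\,Pf^2\le(M/n)Pf^2.\tag{A.1}$$

Let $\mathcal P_0$ be the set of knot intervals of $\mathcal B_0$ and $\mathcal P_k$ that of $\mathcal N_k$. We call them *cells*. Cells of $\mathcal P_a$ have length $\asymp\ell_a$, where $\ell_0=1/K_C$ and $\ell_k=1/K_A$. Note that $\lambda^2n\ell_a\ge\log n$.

A function of coordinate $a$ is *local* if it is piecewise polynomial on $\mathcal P_a$, of at most the largest spline order, or if $a=0$ and it belongs to some $\mathcal B_k$. A tuple is local if its components are. Equivalence of norms on polynomials gives, for local $h$,

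$$\ell_a\sum_{I\in\mathcal P_a}\sup_Ih^2\le C\|h\|^2.\tag{A.2}$$

We use the following standard facts (de Boor, 2001). A spline $h$ with B-spline coefficients $\mathbf c$ satisfies $\|h\|^2\asymp\ell_a|\mathbf c|_2^2$ and $\|h\|_\infty\asymp|\mathbf c|_\infty$. If $h$ is a polynomial on a cell $I$, the coefficients of the B-splines that are nonzero on $I$ are at most $C\sup_I|h|$; this follows from the de Boor–Fix formula and Markov's inequality for polynomials.

Let $\theta^*$ be the componentwise $L^2$ projection of $\theta^0$ on $\mathcal S$. It preserves integrals, so $\theta^*\in\Theta$, and $\|\theta^*-\theta^0\|=\bar\rho$. Spline projections of bounded order are bounded in sup-norm (Shadrin, 2001), so $\|\theta^*-\theta^0\|_\infty\le C\rho$.

A tuple $\Delta=(u_0,\dots,u_d,v_1,\dots,v_d)$ has *blocks* $\Delta_0=(u_0,\dots,u_d)$ and $\Delta_k=v_k$. Block $a$ depends only on coordinate $a$. Define

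$$D_\theta\Delta=u_0+\sum_k(u_k\gamma_k+\alpha_kv_k),\qquad Q(\Delta)=\sum_ku_kv_k,\qquad \Gamma(\Delta)=\sum_{k=1}^d\left(\Big|\int u_k\Big|+\Big|\int v_k\Big|\right).$$

Then $m_{\theta+\Delta}=m_\theta+D_\theta\Delta+Q(\Delta)$.

A *reparametrization*, with $\sigma_k\ne0$ and $\tau_k\in\mathbb R$, is a map

$$\alpha_k\mapsto\sigma_k\alpha_k,\qquad \gamma_k\mapsto\gamma_k/\sigma_k+\tau_k,\qquad \alpha_0\mapsto\alpha_0-\sum_k\sigma_k\tau_k\alpha_k .$$

These maps form a group and leave $m_\theta$ unchanged. Under Assumption 5(a) they preserve $\mathcal S$.

**Lemma 1.** *For square-integrable $\Delta$, $\|\Delta\|\le C\{\|D_{\theta^0}\Delta\|_{L^2(\Omega)}+\Gamma(\Delta)\}$. If only one block of $\Delta$ is nonzero, $\Gamma(\Delta)$ may be omitted.*

*Proof.* Let $e=\|D_{\theta^0}\Delta\|_{L^2(\Omega)}$, and let $O(e)$ denote a function with $L^2$ norm at most $Ce$. Fix $k$ and $r$, and let a bar denote the average over $J_{rk}$. Average $D_{\theta^0}\Delta$ on $\Omega_r$ over the coordinates other than $(t,z_k)$, and center in $z_k$. This gives

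$$u_k(\phi_k-\bar\phi_k)+\beta_k(v_k-\bar v_k)=O(e)\quad\text{on }J_{r0}\times J_{rk}.\tag{A.3}$$

Integrating against $\beta_k$ over $J_{r0}$ yields scalars $\sigma_r,\tau_r$ with $v_k=\tau_r-\sigma_r\phi_k+O(e)$ on $J_{rk}$. Substitution in (A.3) gives $u_k=\sigma_r\beta_k+O(e)$ on $J_{r0}$.

The functions $1$ and $\phi_k$ are linearly independent on $J_{rk}\cap J_{r+1,k}$, so $|\sigma_r-\sigma_{r+1}|+|\tau_r-\tau_{r+1}|\le Ce$. Both representations therefore hold on $[0,1]$ with $(\sigma_1,\tau_1)$. Integrating them and using (2) gives $|\sigma_1|+|\tau_1|\le C\{e+\Gamma(\Delta)\}$. This bounds $u_k$ and $v_k$. The definition of $D_{\theta^0}\Delta$, used on each box, then bounds $u_0$.

If only block 0 is nonzero, (A.3) bounds each $u_k$ directly, and $u_0$ follows as before. If only block $k$ is nonzero, then $D_{\theta^0}\Delta=\beta_kv_k$ and the claim follows from Assumption 1(b) and (c). □

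For $I\in\mathcal P_a$ put $\mathcal I(j,a,I)=\{i:n_i\ge j,\ X_{ija}\in I\}$. A *factor* is one of the functions $1,\beta_k,\phi_k$.

**Lemma 2.** *With high probability the following hold simultaneously for all indices and cells.*

*(a) $|(P_n-P)\xi hh'|\le C\lambda\|h\|\|h'\|$ for all local $h,h'$, where $\xi$ is $\epsilon$ or a product of two factors.*

*(b) $\sum_{i\in\mathcal I(j,a,I),\,n_i\ge j'}(1+\epsilon_{ij'}^2)\le Cn\ell_a$.*

*(c) For $a\ne b$, $\mathcal I(j,a,I)\cap\mathcal I(j,b,I')$ has at most $C(n\ell_a\ell_b+\log n)$ elements.*

*(d) $|P_n\epsilon\omega B|\le C\lambda\ell_a$ for every factor $\omega$ and B-spline $B$ of coordinate $a$.*

*Proof.* Put $\bar\epsilon=\epsilon$ under Assumption 4(a), and $\bar\epsilon=\epsilon1\{|\epsilon|\le N^{1/q}\}$ under 4(b). In the second case $N\Pr(|\epsilon|^q>N)\to0$, so with high probability no error is changed. In both cases, for some $c_0>0$,

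$$|E(\bar\epsilon\mid\mathbf X)|\le CN^{-1/2}\le C\lambda,\qquad E\{(1+\bar\epsilon_{ij}^2)e^{c_0\lambda^2\bar\epsilon_{ij}^2}\mid\mathcal X_i\}\le C.\tag{A.4}$$

Hence $E(\bar\epsilon^2e^{c\lambda|\bar\epsilon|}\mid\mathbf X)\le C$ for small $c$. We may replace $\epsilon$ by $\bar\epsilon$, since the first bound in (A.4) controls the change of mean in (a) and (d). There are polynomially many indices. It thus suffices to prove each bound on one layer, with failure probability an arbitrarily large negative power of $n$.

(a) Let $\Psi$ stack Lebesgue-orthonormal bases of the two local spaces containing $h$ and $h'$. By (A.2) and the density bound, $|\Psi|_2^2\le CK$ and $E\Psi\Psi^\top\preceq C\,\mathrm{Id}$. Put $W=\xi\Psi\Psi^\top$ and $\vartheta=\pm c\lambda/K$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives

$$\log Ee^{\vartheta W}\preceq Ee^{\vartheta W}-\mathrm{Id}\preceq\vartheta EW+C\vartheta^2K\,\mathrm{Id}.$$

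For independent symmetric matrices $A_i$, $E\operatorname{tr}\exp(\sum A_i)\le\operatorname{tr}\exp(\sum\log Ee^{A_i})$ (Tropp, 2012, Lemma 3.4). Apply this to the $\vartheta W_i$ and the deterministic matrix $-\vartheta\sum EW_i$. By Markov's inequality,

$$\Pr\Big\{\Big\|\sum_i(W_i-EW_i)\Big\|_{\rm op}>C'n\lambda\Big\}\le CK\exp\{-(C'c-Cc^2)\log n\}.$$

Take $C'$ large and use the off-diagonal block.

(b) For $U=1\{X_{ija}\in I\}(1+\bar\epsilon_{ij'}^2)$, (A.4) gives $Ee^{c_0\lambda^2U}\le1+C\lambda^2\ell_a$. The sum therefore exceeds $C'n\ell_a$ with probability at most $\exp\{-c(C'-C)\lambda^2n\ell_a\}$.

(c) This is Chernoff's bound for a binomial variable with mean at most $Cn\ell_a\ell_b$.

(d) For $U=\bar\epsilon\omega B$ and $\vartheta=\pm c\lambda$, we have $Ee^{\vartheta(U-EU)}\le e^{C\vartheta^2\ell_a}$. The centered sum exceeds $C'n\lambda\ell_a$ in absolute value with probability at most $2\exp\{-(C'c-Cc^2)\lambda^2n\ell_a\}$. □

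We record some consequences on the event of Lemma 2. Part (b) and (A.2) give, for $I\in\mathcal P_a$ and local $h$,

$$P_n(1+\epsilon^2)1\{X_a\in I\}\le C\ell_a,\qquad\|h\|_n\le C\|h\|.\tag{A.5}$$

Let $\mathbb B=\{\theta\in\Theta:\|\theta-\theta^0\|_\infty\le\delta\}$ with $\delta\le1$. For local $\Delta$ and $\theta\in\mathbb B$, part (a) and (A.5) give

$$\|D_{\theta^0}\Delta\|_n^2\ge m_p\|D_{\theta^0}\Delta\|^2_{L^2(\Omega)}-C\lambda\|\Delta\|^2,\qquad\|(D_\theta-D_{\theta^0})\Delta\|_n\le C\delta\|\Delta\|.$$

For small $\delta$ and $\kappa$, Lemma 1 therefore yields

$$c\|\Delta\|-C\Gamma(\Delta)\le\|D_\theta\Delta\|_n\le C\|\Delta\|,\tag{A.6}$$

without $\Gamma$ if $\Delta$ has a single nonzero block. For $\theta\in\mathbb B$ and local $u,v$, part (a) also gives

$$|P_n(Y-m_\theta)uv|\le C(\lambda+\|\theta-\theta^0\|_\infty)\|u\|\|v\|.\tag{A.7}$$

Finally, let $s,s'$ be step functions on $\mathcal P_a,\mathcal P_b$ with $a\ne b$. Applying (a) to their squares gives the mixing inequality

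$$\|ss'\|_n^2\le M_p\|s\|^2\|s'\|^2+C\lambda\|s\|_\infty\|s'\|_\infty\|s\|\|s'\|.\tag{A.8}$$

**Lemma 3.** *Fix $\eta>0$. With high probability, every $\theta\in\Theta$ with $L(\theta)\le L(\theta^*)$ has a reparametrization $\theta'$ such that $|\{|\theta'_a-\theta^0_a|>\eta\}|\le\eta$ for every block $a$.*

*Proof.* Let $h=m_\theta-m$, and let $[h]_R$ be $h$ truncated to $[-R,R]$, for a fixed $R\ge1$. At each point, $h$ is a quadratic polynomial in $O(K)$ coefficients. By Warren's bound (Anthony and Bartlett, 1999, Theorem 8.3), these functions form a VC-subgraph class of index $O(K)$, and so do their truncations. The entropy and maximal inequalities of van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1), applied to each layer, give

$$\sup_{\theta\in\mathcal S}\left\{|(P_n-P)[h]_R^2|+|P_n\epsilon[h]_R|\right\}=O_p\{(K/n)^{1/2}\}.\tag{A.9}$$

Pointwise, $(\epsilon-h)^2\ge(\epsilon-[h]_R)^2-\epsilon^21\{|\epsilon|>R\}$. Also $L(\theta^*)\le P_n\epsilon^2+O_p(\rho)$. Thus, uniformly over $\theta$ with $L(\theta)\le L(\theta^*)$,

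$$m_p\int_\Omega(h^2\wedge1)\le P[h]_R^2\le E\epsilon^21\{|\epsilon|>R\}+o_p(1).$$

As $R$ is arbitrary, the left side is uniformly $o_p(1)$.

By an argument by contradiction, it remains to prove a deterministic statement: if $m_{\theta^\nu}\to m$ in measure on $\Omega$, then a subsequence has reparametrizations converging almost everywhere to $\theta^0$. Pass to a subsequence with $m_{\theta^\nu}\to m$ almost everywhere on $\Omega$. Fix $k$ and $r$. By Fubini's theorem, for almost every $(t,z,z')\in J_{r0}\times J_{rk}^2$,

$$\alpha_k^\nu(t)\{\gamma_k^\nu(z)-\gamma_k^\nu(z')\}\to\beta_k(t)\{\phi_k(z)-\phi_k(z')\}.\tag{A.10}$$

The limit is nonzero on a set of positive measure. Choose $(t_0,z_0,z_1)$ in this set such that (A.10) holds there, at $(t,z_0,z_1)$ for almost every $t$, and at $(t_0,z,z_1)$ for almost every $z$.

For large $\nu$, reparametrize so that $\gamma_k^\nu=\phi_k$ at $z_0$ and $z_1$. The left side of (A.10) is unchanged. Hence $\alpha_k^\nu\to\beta_k$ at $t_0$ and almost everywhere on $J_{r0}$, and then $\gamma_k^\nu\to\phi_k$ almost everywhere on $J_{rk}$.

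The versions of $\gamma_k^\nu$ obtained from boxes $r$ and $r+1$ are related by an affine map. Evaluate them at two points of $J_{rk}\cap J_{r+1,k}$ where both converge and $\phi_k$ differs. This shows that the map tends to the identity. The reparametrization from the first box therefore works on all boxes. Finally, $\alpha_0^\nu=m_{\theta^\nu}-\sum_k\alpha_k^\nu\gamma_k^\nu\to\beta_0$ almost everywhere. □

### A.3. Proof of Theorems 1 and 2

We construct a minimizer over $\mathbb B$, prove both rates for it, and then show that it is the only global minimizer. We work on the event of Lemma 2, intersected with further events of high probability.

*Step 1: a local minimizer and its $L^2$ error.* At $\theta\in\mathbb B$, the second derivative of $L$ in a direction $\Delta\in\mathcal S$ with $\Gamma(\Delta)=0$ is

$$2\|D_\theta\Delta\|_n^2-4P_n(Y-m_\theta)Q(\Delta).$$

By (A.6) and (A.7), this is at least $c\|\Delta\|^2$ when $\delta$ and $\kappa$ are small. Fix such a $\delta$. The set $\mathbb B$ is compact and convex, and contains $\theta^*$ for large $n$. So $L$ has a unique minimizer $\tilde\theta$ on $\mathbb B$, and

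$$L(\theta)\ge L(\tilde\theta)+c\|\theta-\tilde\theta\|^2\qquad(\theta\in\mathbb B).\tag{A.11}$$

Let $\zeta$ be the supremum of $|P_n\epsilon D_{\theta^*}\Delta|$ over $\Delta\in\mathcal S$ with $\|\Delta\|=1$. Summing (A.1) over an orthonormal basis gives $E\zeta^2\le CK/n$. Strong convexity, expanded at $\theta^*$, and $L(\tilde\theta)\le L(\theta^*)$ give

$$\|\tilde\theta-\theta^*\|\le C(\zeta+\|m-m_{\theta^*}\|_n).$$

Since $E\|m-m_{\theta^*}\|_n^2\le C\bar\rho^2$,

$$\|\tilde\theta-\theta^0\|=O_p\{(K/n)^{1/2}+\bar\rho\}.\tag{A.12}$$

Moreover $\zeta\le\lambda$ with high probability, and then $\|\tilde\theta-\theta^0\|\le C(\lambda+\rho)$.

*Step 2: leaving out one cell.* Fix a layer $j$, coordinates $a\ne b$ and $I\in\mathcal P_a$, and write $\mathcal I=\mathcal I(j,a,I)$. For a function $h$ of coordinate $b$, put

$$\|h\|_{\mathcal I}^2=(n\ell_a)^{-1}\sum_{i\in\mathcal I}|h(X_{ijb})|^2 .$$

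We show that with high probability, for all these indices,

$$\|\tilde\theta_b-\theta_b^0\|_{\mathcal I}\le C(\lambda+\rho).\tag{A.13}$$

By Lemma 2(c) and (A.2), every local $h$ satisfies

$$\|h\|_{\mathcal I}^2\le C\{1+\log n/(n\ell_a\ell_b)\}\|h\|^2.\tag{A.14}$$

If $n\ell_a\ell_b\ge\log n$, apply this to $\tilde\theta_b-\theta_b^*$. Step 1 and $\|\theta^*-\theta^0\|_\infty\le C\rho$ then give (A.13).

Otherwise $\ell_a\le\log n/(n\ell_b)\le\lambda^2$. Let $L^{\mathcal I}$ be $L$ with all terms from subjects in $\mathcal I$ deleted. Let $\theta^{\mathcal I}$ be a minimizer of $L^{\mathcal I}$ on $\mathbb B$, chosen as a measurable function of the remaining data. Then $L^{\mathcal I}(\theta^{\mathcal I})\le L^{\mathcal I}(\tilde\theta)\le L(\tilde\theta)$. By (A.11) and Lemma 2(b),

$$c\|\theta^{\mathcal I}-\tilde\theta\|^2\le(L-L^{\mathcal I})(\theta^{\mathcal I})\le\frac CN\sum_{i\in\mathcal I}\sum_{j'=1}^{n_i}(1+\epsilon_{ij'}^2)\le C\ell_a .$$

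It follows that $\|\theta^{\mathcal I}-\theta^0\|\le C(\lambda+\rho)$. By (A.14), it also follows that $\|\theta_b^{\mathcal I}-\tilde\theta_b\|_{\mathcal I}^2\le C\lambda^2$.

Now condition on $\mathcal I$ and on the data of the other subjects. The function $h=\theta_b^{\mathcal I}-\theta_b^0$ is then fixed and bounded. The variables $X_{ijb}$, $i\in\mathcal I$, are independent with density at most $M_p|I|/\Pr(X_a\in I)\le C$. By Chernoff's bound, outside an event whose probability is an arbitrarily large negative power of $n$,

$$\sum_{i\in\mathcal I}|h(X_{ijb})|^2\le C(\#\mathcal I\,\|h\|^2+\log n).$$

Take a union bound and use $\#\mathcal I\le Cn\ell_a$ from Lemma 2(b). This gives $\|h\|_{\mathcal I}\le C(\lambda+\rho)$, and (A.13) follows.

Summing (A.13) over the layers, we obtain

$$P_n\big[1\{X_a\in I\}\,|\tilde\theta_b-\theta_b^0|^2\big]\le C\ell_a(\lambda+\rho)^2\qquad(a\neq b,\ I\in\mathcal P_a).\tag{A.15}$$

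*Step 3: the uniform error.* Fix $a$, and let $\theta'$ be $\tilde\theta$ with block $a$ replaced by $\theta_a^*$. Minimize $L$ over block $a$, holding the other blocks at $\tilde\theta$ and imposing only (2). This is a linear least squares problem.

Its regressors are $\psi=B\tilde\omega$, where $B$ is a B-spline of coordinate $a$ and $\tilde\omega$ is its multiplier $1$, $\tilde\gamma_k$ or $\tilde\alpha_k$. Collect them in a vector $\boldsymbol\psi$, and put

$$G=\ell_a^{-1}P_n\boldsymbol\psi\boldsymbol\psi^\top,\qquad \mathbf y=\ell_a^{-1}P_n\boldsymbol\psi(Y-m_{\theta'}).$$

By (A.6), the eigenvalues of $G$ lie in $[c,C]$.

We bound $G^{-1}$ by the band-matrix argument of Demko (1977). For a small constant $c_1$, we have $G^{-1}=c_1\sum_{\nu\ge0}(\mathrm{Id}-c_1G)^\nu$. The $\nu$th power has operator norm at most $(1-c)^\nu$. It has at most $C(\nu+1)$ nonzero entries per row, because $G$ links only B-splines with overlapping supports. By the Cauchy–Schwarz inequality, the absolute row sums of $G^{-1}$ are bounded.

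Let $\omega$ be the true factor corresponding to $\tilde\omega$. An entry of $\ell_a\mathbf y$ equals

$$P_nB\omega\epsilon+P_nB(\tilde\omega-\omega)\epsilon+P_nB\tilde\omega(m-m_{\theta'}).$$

Both $|\tilde\omega-\omega|$ and $|m-m_{\theta'}|$ are at most $C(\rho+\sum_{b\ne a}|\tilde\theta_b-\theta_b^0|)$. The support of $B$ meets boundedly many cells. Lemma 2(d), (A.5), (A.15) and the Cauchy–Schwarz inequality therefore give $|\mathbf y|_\infty\le C(\lambda+\rho)$.

Let $\mathbf c$ be the coefficient vector of the solution minus $\theta_a^*$. It satisfies

$$G\mathbf c=\mathbf y+F^\top\boldsymbol\pi,\qquad F\mathbf c=0,$$

where $\boldsymbol\pi$ holds the Lagrange multipliers for (2). The rows of $F$ have disjoint supports, and each has $\asymp\ell_a^{-1}$ nonzero entries $\ell_a^{-1}\int B\asymp1$. From $\mathbf c^\top G\mathbf c=\mathbf c^\top\mathbf y$ we get $|\mathbf c|_2\le C|\mathbf y|_2$. Hence $|F^\top\boldsymbol\pi|_2\le C\ell_a^{-1/2}|\mathbf y|_\infty$, and so $|\boldsymbol\pi|_\infty\le C|\mathbf y|_\infty$. Consequently $|\mathbf c|_\infty\le C(\lambda+\rho)$.

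For small $\kappa$, the block solution thus lies in $\mathbb B$. Its loss is at most $L(\tilde\theta)$, so it equals $\tilde\theta$. As $a$ was arbitrary,

$$\|\tilde\theta-\theta^0\|_\infty\le C(\lambda+\rho)<\delta.\tag{A.16}$$

Write $\tilde m=m_{\tilde\theta}$, $\tilde D=D_{\tilde\theta}$ and $\tilde\epsilon=Y-\tilde m$. By (A.16), $\tilde\theta$ is interior to $\mathbb B$ in $\Theta$, so

$$P_n\tilde\epsilon\,\tilde D\Delta=0\qquad(\Delta\in\mathcal S,\ \Gamma(\Delta)=0).\tag{A.17}$$

*Step 4: global minimality under Assumption 5(a).* The directions $(u_k,v_k)=(\tilde\alpha_k,-\tilde\gamma_k)$ and $(u_0,v_k)=(-\tilde\alpha_k,1)$, with other components zero, belong to $\mathcal S$ and to the kernel of $\tilde D$. They have $(\int u_k,\int v_k)=(1,0)$ and $(0,1)$ respectively. Hence (A.17) holds for every $\Delta\in\mathcal S$.

We will choose a large constant $R\ge1$, and then $\eta$ and $\kappa$ small in terms of $R$. Let $\theta\in\Theta$ satisfy $L(\theta)\le L(\tilde\theta)$, and put $H=m_\theta-\tilde m$.

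(i) *Choice of a representative.* By Lemma 3 and (A.12), $\theta$ has a reparametrization $\theta'\in\mathcal S$ with $|\{|\theta_a'-\tilde\theta_a|>\eta\}|\le2\eta$ for all $a$. Each $\theta_a'-\tilde\theta_a$ is polynomial on the cells of $\mathcal P_a$. By Markov's inequality for polynomials, its Euclidean norm is at least half its supremum on a fixed fraction of each cell. Let $G_a$ be the union of the cells where this supremum is at most $2\eta$. Then $|G_a^c|\le C\eta$.

Reparametrize $\theta'$ again, with

$$\sigma_k=\frac{\int_{G_0}\tilde\alpha_k}{\int_{G_0}\alpha_k'}=1+O(\eta),\qquad\tau_k=\frac1{|G_k|}\int_{G_k}\Big(\tilde\gamma_k-\frac{\gamma_k'}{\sigma_k}\Big)=O(\eta).$$

Write the result as $\tilde\theta+\Delta$. Then $H=\tilde D\Delta+Q(\Delta)$, and

$$|\Delta_a|\le C\eta\le1\ \text{ on }G_a,\qquad\int_{G_0}u_k=\int_{G_k}v_k=0\quad(k\ge1).$$

We have no bound on $\Delta_a$ outside $G_a$.

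(ii) *Clipping.* Let $s_a$ be the step function equal on each cell to the supremum of $|\Delta_a|$ there. Define

$$w_a=\min(1,R/s_a),\qquad\bar\Delta_a=w_a\Delta_a,\qquad\bar s_a=s_a\wedge R .$$

The tuple $\bar\Delta$ is local. By (A.2) and (i),

$$\|\bar s_a\|\le C\|\bar\Delta\|,\qquad\|\bar\Delta\|^2\le CR^2\eta,\qquad\Gamma(\bar\Delta)\le C\eta^{1/2}\|\bar\Delta\|.$$

Hence (A.6) gives $\|\tilde D\bar\Delta\|_n\ge c\|\bar\Delta\|$, and (A.8) gives

$$\|\bar s_a\bar s_b\|_n\le CR(\eta+\lambda)^{1/2}\|\bar\Delta\|\qquad(a\ne b).\tag{A.18}$$

Let $w=\prod_aw_a\le1$. The contribution of block $a$ to $w\tilde D\Delta$ is $\prod_{b\ne a}w_b$ times its contribution to $\tilde D\bar\Delta$, and the latter is at most $C\bar s_a$ in absolute value. Moreover,

$$0\le1-\prod_{b\ne a}w_b\le\sum_{b\ne a}1\{s_b>R\}\le\sum_{b\ne a}\bar s_b,\qquad|wQ(\Delta)|\le\sum_k\bar s_0\bar s_k .$$

Therefore, pointwise,

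$$|wH-\tilde D\bar\Delta|\le C\sum_{a\ne b}\bar s_a\bar s_b .$$

Use $|H|\ge|wH|$ and (A.18), with $\eta$ and $\kappa$ small in terms of $R$. We obtain

$$\|H\|_n\ge c\|\bar\Delta\|,\qquad\|Q(\bar\Delta)\|_n\le\|\bar\Delta\|,\tag{A.19}$$

where $c$ does not depend on $R$.

(iii) *The residual term.* Let $E$ be the set of points at which some $s_a$ exceeds $R$. The cells with $s_a>R$ have total length at most $CR^{-2}\|\bar\Delta\|^2$. So (A.5) gives

$$\|\tilde\epsilon1_E\|_n\le C\|\bar\Delta\|/R.$$

Form $\Delta^\circ\in\mathcal S$ from $\Delta$ as follows. In block $a$, keep the coefficients of the B-splines that are nonzero on some cell with $s_a\le R$, and set the others to zero. Then $\Delta_a^\circ=\Delta_a$ on those cells. The local bound on B-spline coefficients gives $\|\Delta^\circ\|\le C\|\bar\Delta\|$.

Outside $E$ we have $H=\tilde D\Delta^\circ+Q(\bar\Delta)$. Since $P_n\tilde\epsilon\tilde D\Delta^\circ=0$,

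$$P_n\tilde\epsilon H=P_n\tilde\epsilon Q(\bar\Delta)+P_n\tilde\epsilon1_E\{H-\tilde D\Delta^\circ-Q(\bar\Delta)\}.$$

By (A.6), (A.7), (A.16) and (A.19), this is at most $C(\lambda+\rho+1/R)\|H\|_n^2$ in absolute value. Thus

$$0\ge L(\theta)-L(\tilde\theta)=\|H\|_n^2-2P_n\tilde\epsilon H\ge\{1-C(\lambda+\rho+1/R)\}\|H\|_n^2 .$$

For large $R$ and small $\kappa$ this forces $\|H\|_n=0$. Then $\bar\Delta=0$ by (A.19), and so $\Delta=0$. Hence $\tilde\theta$ is a reparametrization of $\theta$. Both satisfy (2), so $\theta=\tilde\theta$.

*Step 5: global minimality under Assumption 5(b).* Now $\Omega$ is the cube and $\lambda\to0$. Let $\mathcal T$ be the space of sums $h_0+\sum_kh_k$ with $h_0\in\mathcal B_0$, $h_k\in\mathcal B_k\otimes\mathcal N_k$ and $\int h_k\,dz_k=0$. It contains $m_\theta$ for every $\theta\in\Theta$.

The summands are orthogonal. Hence $\|h\|_\infty^2\le CK_AK_C\|h\|^2$ and $m_p\|h\|^2\le Ph^2\le C\|h\|^2$ on $\mathcal T$. The proof of Lemma 2(a), with $\xi=1$ and $K_AK_C$ in place of $K$, gives $\|h\|_n\ge c\|h\|$ on $\mathcal T$ with high probability. By (A.1), $|P_n\epsilon h|\le o_p(1)\|h\|$ uniformly on $\mathcal T$.

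Let $\theta\in\Theta$ satisfy $L(\theta)\le L(\tilde\theta)$, and put $\Delta=\theta-\tilde\theta$ and $H=m_\theta-\tilde m$. From $\|H\|_n^2\le2P_n\tilde\epsilon H$ and (A.16), $\|H\|=o_p(1)$ uniformly in such $\theta$.

By orthogonality, $u_0$ and each $\alpha_k\gamma_k-\tilde\alpha_k\tilde\gamma_k=u_k\gamma_k+\tilde\alpha_kv_k$ have norm at most $\|H\|$. Integrating the latter over $t$ gives $\|v_k\|\le\|H\|$. Then $\|\gamma_k\|\ge c$, and so $\|u_k\|\le C\|H\|$. By (A.17) and (A.7),

$$0\ge\|H\|_n^2-2P_n\tilde\epsilon Q(\Delta)\ge\{c-C(\lambda+\rho)\}\|\Delta\|^2,$$

so $\Delta=0$.

In both cases $\hat\theta=\tilde\theta$ is the unique minimizer. The rates for $\hat\theta$ are (A.12) and (A.16). Those for $\hat m$ follow because all components are bounded. □

### A.4. Proof of Theorem 3

We first check the initial value. Each sub-box $S$ in Step 1 of Section 4.2 has probability at least $cn^{-(d+1)/(2d+3)}$. By (A.1), Chebyshev's inequality and a union bound, $P_n1_S/P1_S\to1$ and $P_n\epsilon1_S/P1_S\to0$ in probability, uniformly in $S$. Since $m$ is continuous, $\check m_r$ is uniformly consistent on $\Omega_r$.

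All remainders in this paragraph are uniform. We have $h_{rk}=\beta_k(\phi_k-\bar\phi_{rk})+o_p(1)$, where $\bar\phi_{rk}$ is the average of $\phi_k$ on $J_{rk}$. So $\sigma_r=\beta_k(t_{rk})$ is bounded away from zero with high probability, and Step 2 gives

$$\gamma_{rk}=\sigma_r(\phi_k-\bar\phi_{rk})+o_p(1),\qquad\alpha_{rk}=\beta_k/\sigma_r+o_p(1).$$

By Assumption 1(c), the regressions in Step 3 replace $(\sigma_r,\bar\phi_{rk})$ by $(\sigma_1,\bar\phi_{1k})$ in these formulas. Normalization by (2) then removes both constants, and consistency of $\check\alpha_0$ follows. B-splines are nonnegative, sum to one and have shrinking supports, so Step 4 preserves uniform consistency. Thus $\|\theta^{[0]}-\theta^0\|_\infty=o_p(1)$.

By (A.12) and (A.16), $\|\theta^{[0]}-\hat\theta\|=o_p(1)$, and $\hat\theta\in\mathbb C$ with high probability if $\kappa$ is small.

For $\theta\in\mathbb C$, put $\Delta=\theta-\hat\theta$, so that $\|\Delta\|_\infty\le C$. By (A.2) and (A.8),

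$$\|Q(\Delta)\|_n^2\le C(\|\Delta\|^2+\lambda)\|\Delta\|^2 .$$

For $\Lambda\in\mathcal S$ with $\Gamma(\Lambda)=0$, (A.17) gives

$$\tfrac12\langle\nabla L(\theta),\Lambda\rangle=P_n\{\tilde D\Delta+Q(\Delta)\}D_\theta\Lambda-P_n\tilde\epsilon\,(D_\theta-\tilde D)\Lambda .$$

Here $(D_\theta-\tilde D)\Lambda$ is a sum of products of a component of $\Delta$ and a component of $\Lambda$. So (A.5) and (A.7) yield $\|\nabla L(\theta)\|\le C\|\Delta\|$. Taking $\Lambda=\Delta$ gives

$$\tfrac12\langle\nabla L(\theta),\Delta\rangle\ge\|\tilde D\Delta\|_n^2-3\|\tilde D\Delta\|_n\|Q(\Delta)\|_n-C(\lambda+\rho)\|\Delta\|^2\ge c\|\Delta\|^2,$$

provided that $\|\Delta\|$ and $\kappa$ are below small constants. These two bounds are the regularity condition of Candès et al. (2015).

Projection onto $\mathbb C$ does not increase the distance to $\hat\theta$. One step of (5) therefore multiplies $\|\Delta\|^2$ by at most $1-2c\mu+C\mu^2$, which is at most $1-c\mu$ for small $\mu$. Induction completes the proof. □

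### A.5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Consider the B-splines of $\mathcal B_0$ if $K_C\ge K_A$, and those of $\mathcal N_1$ otherwise. There are $\asymp K$ of them, and a subject meets a given support with probability at most $C/K$. Let $V$ count the supports that contain no observation. For large $\kappa'$ and $n$,

$$EV\ge cKe^{-Cn/K}\ge cKn^{-C/\kappa'}\ge n^{2/3}.$$

One subject changes $V$ by a bounded amount, so $\operatorname{Var}V\le Cn$ by the Efron–Stein inequality. Hence $V\ge2$ with high probability.

Two such B-splines have a nonzero linear combination $v$ with $\int v=0$. Adding multiples of $v$ to $\alpha_0$ or $\gamma_1$, respectively, preserves (2) and $L$. It changes $m_\theta$ by arbitrary multiples of $v$ or $\alpha_1v$. Both are nonzero, because $\int\alpha_1=1$. □

*Proof of Proposition 2.* Let $\phi_1(z)=z-1/2$ and

$$\beta_0=\beta_1=\beta,\qquad\beta(t)=1+\sum_{l\ge1}2^{-l/10}\cos(2\pi2^lt).$$

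Then $\beta$ is Hölder continuous of order $1/10$, and $m=\beta(t)(z+1/2)$. Let $J\asymp n^{2/3}$ be a power of two. Use step functions on $J$ equal intervals for $\mathcal B_0$ and $\mathcal N_1$, and on $AJ$ equal intervals for $\mathcal B_1$. The integer $A$ is a large constant, and $c,C$ below do not depend on it.

We first construct a spiked fit with $\alpha_0=0$. Let $\gamma_1$ take the interval averages of $z+1/2$, except on the first interval, where its value is chosen to make $\int\gamma_1=0$. Let $\alpha_1$ take the interval averages of $\beta$, except that it is zero on every interval containing the time of an observation whose covariate lies in the first interval.

The expected total length of the zeroed intervals is $O(n^{-1/3})$, and so is the expected fraction of observations in them. Thus $\int\alpha_1\to1$ in probability, and rescaling the two factors puts the tuple in $\Theta$. Since $J^{-1/5}\asymp n^{-2/15}$, with high probability

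$$\inf_\Theta L\le C(AJ)^{-1/5}.\tag{A.20}$$

Now let $\theta\in\Theta$ and $h=m_\theta-m$ satisfy $\|h\|\le\eta_0$. Integrating over $t$ and centering gives $\|\gamma_1-\phi_1\|\le\eta_0$. So $G=\{|\gamma_1-\phi_1|\le1\}$ has measure at least $1-\eta_0^2$.

For small $\eta_0$, the Gram matrix of $(1,\gamma_1)$ in $L^2(G)$ is close to $\operatorname{diag}(1,1/12)$. The projection of $z+1/2$ on these two functions then has an intercept $\varkappa\in[1/2,3/2]$. Consequently, for every $t$,

$$\int_Gh(t,z)^2dz\ge c\{\alpha_0(t)-\varkappa\beta(t)\}^2,\qquad\sup_{z\in G}h(t,z)^2\le C\Big\{1+\int_Gh(t,z)^2dz\Big\}.$$

Together these give

$$\iint(h^2\wedge1)\ge c\int\{(\alpha_0-\varkappa\beta)^2\wedge1\}\ge c\,\|[\alpha_0]_{2\|\beta\|_\infty}-\varkappa\beta\|^2\ge cJ^{-1/5}.$$

The last step holds because the truncated $\alpha_0$ belongs to $\mathcal B_0$, which is orthogonal to $\cos(2\pi Jt)$.

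By (A.9), $L(\theta)\ge cJ^{-1/5}-O_p(n^{-1/6})$ uniformly over these $\theta$. As $1/6>2/15$, this exceeds the bound (A.20) with high probability when $A$ is large. □
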